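# From Mixing to Forgetting: Realizing Positively Curved Chains as Echo State Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

A contractive reservoir forgets its initial state, and its state chain therefore has positive coarse Ricci curvature. We study the converse. Suppose only that the state chain of a finite-alphabet reservoir in $\mathbb R^N$ contracts the Wasserstein distance by a factor $\theta<1$. We prove that the same chain is generated by a finite-alphabet reservoir that forgets its initial state almost surely, with asymptotic contraction factor at most $\theta$. We then determine how long the transient can last. On finite state sets of polynomial aspect ratio, the logarithm of the best achievable washout time is $\theta^4N$ in the worst case, up to logarithmic terms, with the lower bound holding in infinitely many dimensions. The threshold for polynomial washout is thus $\theta=N^{-1/4}$, whereas optimal one-step coupling bounds stop at $N^{-1/2}$. Finally, for equiprobable input symbols, one extra coordinate that outputs independent white noise reduces washout to the order of the certified mixing time.

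## 1 Introduction

A reservoir is asked to forget in two senses. Its state distribution should mix, so that a single trajectory supplies enough data for a readout. Its state should also become a function of the input history, so that the trained readout responds reproducibly to a given input. The second requirement is the echo state property (ESP) [11], and the time it takes to set in is the washout time.

**What is known and what is open.** Singh and Raman [21] show that if every update map is $L$-Lipschitz with $L<1$, then the state chain has curvature $\kappa\ge1-L$ in the sense of Ollivier [19]. Their stationary learning bounds depend on the dynamics through $\kappa$, which they propose reporting as a mixing certificate. Manjunath and Ortega [17] also study reservoirs through transport of state laws. Curvature, however, belongs to the transition kernel, and many reservoirs share one kernel. This raises our question: *is every mixing certificate explained by some reservoir that forgets, and how long must that reservoir's washout be?*

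**Related theory.** Random maps that contract on average are known to forget [5]. Representations of a given kernel by random maps underlie coupling from the past [20]. Every finite irreducible aperiodic chain has a coalescing representation [9], and the choice of representation affects how perturbations spread [3]. Hoffman and Rudolph [10] obtain independent generators from pairwise couplings for uniformly finite-to-one endomorphisms, where the present determines the past. Kumar and Ramesh [15] show that rapid mixing need not come with a fast Markovian coupling. In our setting such a coupling is given, and the difficulty is to serve all pairs of states with one map.

The closest results concern simultaneous couplings for a single step [2, 14, 16]. For $0<q<1$, Li and Anantharam [16] couple all laws on $\mathbb R^N$ so that each pair is within a factor $10.55N^{q/2}/(1-q)$ of optimal for the cost $\|x-y\|^q$. They show that the order $N^{q/2}$ is necessary, and that no finite factor exists for $q=1$ and $N\ge2$. With $\theta=1-\kappa$, their theorem produces maps that contract on average when $\theta\le cN^{-1/2}$.

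**Our viewpoint: compare several steps.** The one-step loss need not be paid at every step. Along a typical trajectory it disappears at small distances. At larger distances, one partition of the state space can serve two consecutive steps, so a factor $\sqrt N$ is paid once against a gain of $\theta^2$. A construction from locally testable codes shows that this saving is the best possible.

**Contributions.**

- **A converse at the curvature rate.** Every positively curved finite-alphabet kernel has a finite-alphabet realization with an almost sure ESP and no loss in the exponent (Theorem 3.1).
- **A fourth-power law.** Upper and lower bounds identify the worst-case washout exponent $\theta^4N$ (Theorems 4.1 and 4.2).
- **A white-noise neuron.** A coordinate that is statistically independent of the state process removes the exponential transient (Theorem 5.1).

## 2 Setting and Transport Preliminaries

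### 2.1 Reservoirs and their kernels

Let $X\subset\mathbb R^N$ be compact, with Euclidean diameter $D_X$. A *reservoir* consists of a finite alphabet $\Sigma$, a fully supported law $\nu$ on $\Sigma$, and Borel maps $F_s:X\to X$. Under i.i.d. inputs its kernel is
$$P(x,\cdot)=\sum_{s\in\Sigma}\nu(s)\,\delta_{F_s(x)}.$$

**Assumption 2.1 (Positive curvature).** For some $\theta\in(0,1)$,
$$W_1(P(x,\cdot),P(y,\cdot))\le\theta\|x-y\|\qquad\text{for all }x,y\in X.\tag{1}$$

Here $W_1$ is the Wasserstein–1 distance, so (1) says $\kappa\ge1-\theta$. The maps $F_s$ need not be contractive or continuous. Banach's theorem gives a unique stationary law $\pi$, and uniqueness makes the stationary chain ergodic.

### 2.2 Realizations

A *realization* of $P$ is a reservoir on $X$ with kernel $P$. Equivalently, it is a random map $G$, taking finitely many values, with $G(x)\sim P(x,\cdot)$ for every $x$. Two trajectories receive the same input if
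$$x_{t+1}=G_t(x_t),\qquad y_{t+1}=G_t(y_t),$$
where the $G_t$ are independent copies of $G$, also independent of the initial states.

**An example.** On $[0,1]$, with fair bits $s$, the maps
$$x\mapsto\frac{x+s}{2}\qquad\text{and}\qquad x\mapsto\frac{x+(s\oplus\mathbf 1\{x\ge1/2\})}{2}$$
realize the same kernel, which has $\theta=1/2$. The first reservoir halves every distance. In the second, trajectories started at $1/3$ and $2/3$ satisfy $y_t=1-x_t$ forever. The two reservoirs have identical stationary readout statistics, but only the first forgets.

### 2.3 Washout time

For finite $X$ with at least two points, the *aspect ratio* $\Delta$ is the diameter divided by the smallest nonzero distance. Put $\tau=\min\{t:x_t=y_t\}$ and
$$\operatorname{Wash}(P)=\inf_{\text{realizations of }P}\ \max_{x,y\in X}\mathbb E_{x,y}\tau .$$
By (1), any two time-$t$ laws are within $\theta^t\Delta$ in total variation. The *certified mixing time* is therefore
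$$\ell=\left\lceil\frac{\log(4\Delta)}{\log(1/\theta)}\right\rceil.\tag{2}$$
Throughout, $c$ and $C$ denote positive absolute constants. All proofs are in Appendix A.

## 3 Positive Curvature Yields an Echo State Realization

**Theorem 3.1 (Forgetting at the curvature rate).** *Under Assumption 2.1, $P$ has a realization such that, for all initial states $x_0,y_0\in X$,*
$$\limsup_{t\to\infty}\frac1t\log\|x_t-y_t\|\le\log\theta\qquad\text{almost surely.}\tag{3}$$

We use $\log0=-\infty$. The single map $x\mapsto\theta x$ shows that the exponent cannot be improved.

**Corollary 3.2 (The echo state).** *Drive this realization by a two-sided i.i.d. input. Then $G_{-1}\circ\cdots\circ G_{-t}(x)$ converges in probability to a limit that does not depend on $x$. In particular, the stationary chain with kernel $P$ is a causal function of the input.*

**Construction intuition.** Label the successors of each state by sorting them along a generic direction. At a typical state, this labeling is an optimal coupling with every sufficiently close state. It therefore gives local stability at rate $\theta$. To bring distant trajectories into the stable region, half of the steps draw labels independently in the cells of a fine grid.

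## 4 The Fourth-Power Law for Washout

Theorem 3.1 does not bound the transient. We now do so on finite state sets, where forgetting means exact coalescence.

### 4.1 An upper bound

**Theorem 4.1 (Washout from curvature).** *Let $X\subset\mathbb R^N$ have $n\ge2$ points and aspect ratio $\Delta$, and assume (1). Let $16\theta^2\le\lambda\le1/2$ and $m=1+\lfloor\log\Delta/\log(1/\lambda)\rfloor$. Then*
$$\operatorname{Wash}(P)\le(40\,mN\log n)^{3m}\exp\!\left(\frac{192\,m\,\theta^4N}{\lambda^2}\right).\tag{4}$$

**Why a fourth power appears.** States at distance $r$ have successors that can be coupled at distance about $\theta r$. We try to place both successors in one cell of diameter $c\,r/\theta$. This succeeds with probability about $\exp(-CN(\theta^2)^2)$. The next step couples the whole cell to one of its points, leaving a distance of about $c\,r$.

### 4.2 A matching lower bound

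**Theorem 4.2 (Necessity of the exponent).** *There is an infinite set $\mathcal N$ of dimensions with the following property. Let $N\in\mathcal N$ and $\theta\in(0,1)$ satisfy $\theta^4N\ge C$. Then some reservoir with equiprobable symbols, on a set $X\subset\mathbb R^N$ with $|X|\le e^{CN}$ and $\Delta\le N$, satisfies (1), while every realization of its kernel obeys*
$$\mathbb P(\tau\le T)\le C(T+1)\,e^{-c\theta^4N}\qquad(T\ge0)\tag{5}$$
*for independent stationary initial states. This remains true if a different realization is prescribed at each time.*

### 4.3 The threshold

Let $\mathcal W(N,\theta)$ be the supremum of $\operatorname{Wash}(P)$ over kernels satisfying (1) on finite subsets of $\mathbb R^N$ with $\Delta\le N$.

**Corollary 4.3.** *For $\theta\le1/6$ and $N\in\mathcal N$,*
$$c\,\theta^4N-C\ \le\ \log\mathcal W(N,\theta)\ \le\ C(\theta^4N+\log N)\log N.$$
*The upper bound holds for all $N\ge2$. For fixed $\alpha>0$, as $N\to\infty$:*

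1. *if $\alpha<1/4$, then $\mathcal W(N,N^{-\alpha})=\exp(N^{1-4\alpha+o(1)})$ along $\mathcal N$;*
2. *if $\alpha>1/4$, then $\mathcal W(N,N^{-\alpha})\le N^{O_\alpha(1)}$.*

## 5 A White-Noise Neuron and Design Consequences

For a finite set $\mathcal A$, which can be coded in one real coordinate, define
$$P^+((x,g),\cdot)=P(x,\cdot)\otimes\operatorname{Unif}(\mathcal A).$$
After time zero, the new coordinate is an i.i.d. sequence independent of the entire original state process.

**Theorem 5.1 (Washout at the mixing time).** *Let $X$ be finite, let $P$ come from a reservoir with equiprobable symbols, and assume (1). Then there is a finite set $\mathcal A$ such that $\operatorname{Wash}(P^+)\le11\,\ell$, with $\ell$ as in (2).*

Within one trajectory the new coordinate is noise. Across two trajectories, the relation between its values stores a plan for coupling their futures.

**How to read the bounds.** Take $\theta=N^{-1/8}$ with $N\in\mathcal N$ large. The kernel of Theorem 4.2 has curvature close to one and certified mixing time $9$. Every reservoir that generates it needs at least $e^{c\sqrt N}$ steps of washout on average. With one noise neuron, $99$ steps suffice on average. Thus a mixing certificate does not by itself justify a short washout period, and a coordinate that looks useless in the state statistics can be essential for fast forgetting.

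## 6 Conclusion, Limitations, and Outlook

For finite alphabets, positive curvature can always be realized as pathwise forgetting at the same asymptotic rate. On finite state sets the worst-case transient is governed by $\theta^4N$, and an independent noise coordinate can remove it.

**Limitations and outlook.** Our realizations are Borel maps with possibly large alphabets, and they need not have the form of a tanh network. Forgetting holds for almost every input sequence. Corollary 4.3 leaves a factor $\log N$ in the exponent, and the neuron of Theorem 5.1 takes very many values. We do not know whether Theorem 3.1 extends to arbitrary nonatomic kernels when continuous inputs are allowed.

## A Complete Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** Write $d_t=\|x_t-y_t\|$, and let $S$ be the event in (3).

*Step 1: a sorted labeling.* Let $0=c_0<\dots<c_J=1$ be the distinct subset sums of $\nu$. Put $p_j=c_j-c_{j-1}$ and $\mu=\min_jp_j$. Every atom of every $P(x,\cdot)$ has mass at least $\mu$.

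For a unit vector $\xi$, order the atoms of $P(x,\cdot)$ by $\langle\xi,\cdot\rangle$, breaking ties lexicographically. The cumulative masses are subset sums of $\nu$, so a single atom $f_j(x)$ occupies the quantile interval $(c_{j-1},c_j)$. The Borel maps $f_j$, with probabilities $p_j$, realize $P$.

With $a,b$ ranging over distinct atoms of $P(x,\cdot)$, define
$$g(x)=\min\|a-b\|,\qquad\Lambda(x)=\max\frac{\|a-b\|}{|\langle\xi,a-b\rangle|}.$$
If there is only one atom, set $g=\infty$ and $\Lambda=1$. For uniform $\xi$ and $z\ne0$, the mean of $\log(\|z\|/|\langle\xi,z\rangle|)$ is finite and independent of $z$. By Fubini's theorem we can fix $\xi$ with $\int\log\Lambda\,d\pi<\infty$.

Let $\Lambda(x)<\infty$ and $d=\|x-y\|$. Let $b_j$ be an atom of $P(x,\cdot)$ nearest to $f_j(y)$. From (1) and the optimality of quantile coupling on the line,
$$\sum_jp_j\|f_j(y)-b_j\|\le\theta d,\qquad\sum_jp_j|\langle\xi,f_j(x)-f_j(y)\rangle|\le\theta d.$$
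Hence $|\langle\xi,f_j(x)-b_j\rangle|\le2d/\mu$, which gives
$$\|f_j(x)-b_j\|\le2\Lambda(x)d/\mu,\qquad\|f_j(x)-f_j(y)\|\le3\Lambda(x)d/\mu.\tag{6}$$
If $2\Lambda(x)d<\mu g(x)$, the first bound forces $b_j=f_j(x)$ for all $j$.

Set $a_r(x)=\theta$ if $2\Lambda(x)r<\mu g(x)$, and $a_r(x)=3\Lambda(x)/\mu$ otherwise. We have shown
$$\sum_jp_j\|f_j(x)-f_j(y)\|\le a_r(x)\|x-y\|\qquad\text{whenever }\|x-y\|\le r.\tag{7}$$
By dominated convergence, $\lambda_r:=\int\log a_r\,d\pi\to\log\theta$ as $r\to0$.

*Step 2: local stability.* In this step both trajectories use the same labels $j$. Fix $r$ and $\rho$ with $e^{\lambda_r}<\rho<1$, and put $\Pi_t=\prod_{i<t}a_r(x_i)$. By the ergodic theorem, $B=\sup_t\rho^{-t}\Pi_t$ is almost surely finite for $\pi$-almost every $x_0$. For such $x_0$ and every $y_0$, (7) shows that
$$Y_t=\mathbf 1\{d_0,\dots,d_{t-1}\le r\}\,d_t/\Pi_t$$
is a nonnegative supermartingale.

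Choose $K\ge1$ so that $H=\{x:\mathbb P_x(B\le K)\ge3/4\}$ has $\pi(H)\ge3/4$. We remove the exceptional $\pi$-null sets of this step from $H$. Put $\varepsilon=r/(4K)$, and suppose $x_0\in H$ and $d_0\le\varepsilon$. The maximal inequality gives $\mathbb P(\sup_tY_t>r/K)\le1/4$. When $B\le K$ and $\sup_tY_t\le r/K$, induction gives $d_t\le r\rho^t$. Thus
$$\mathbb P(d_t\le r\rho^t\text{ for all }t)\ge1/2.\tag{8}$$

The same supermartingale can be started at any time, with any radius $1/i$ in place of $r$. Each of these countably many supermartingales is almost surely bounded. On $\{d_t\to0\}$, the ergodic theorem therefore gives $\limsup t^{-1}\log d_t\le\lambda_{1/i}$ for every $i$. So $S$ holds almost surely on the event in (8).

*Step 3: the realization.* For $\eta>0$ and $m\ge1$, put
$$\psi=\min\{D_X,\,3\Lambda\eta/\mu\},\qquad\Psi=\theta^mD_X+\sum_{i<m}\theta^{m-1-i}P^i\psi .$$
We have $\pi(\Psi)\le\theta^mD_X+\pi(\psi)/(1-\theta)$, and $\pi(\psi)\to0$ as $\eta\to0$. Fix $m$ and $\eta$ so that $\pi(\Psi)\le\varepsilon/4$.

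Take a cubic grid with cells of diameter at most $\eta$, and let $\partial$ be the union of its walls. Averaging over shifts of the grid gives a shift with
$$\sum_t\pi\{x:\operatorname{dist}(x,\partial)\le r\rho^t\}<\infty.\tag{9}$$
An input symbol consists of a fair coin, a common label, and one label for each cell meeting $X$. These are independent, and all labels have law $(p_j)$. On heads, every state uses the common label. On tails, each state uses the label of its cell. This is a finite-alphabet realization of $P$. Let $h(x,y)=\mathbb P_{x,y}(S)$ for this realization.

*Step 4: the grid preserves local stability.* By (9), the number $R$ of times with $\operatorname{dist}(x_t,\partial)\le r\rho^t$ is almost surely finite for a stationary chain. Choose $R_0$ so that
$$H'=\{x\in H:\mathbb P_x(R>R_0)\le1/4\}$$
has $\pi(H')\ge1/2$.

The labels actually used by $x_t$ are i.i.d. and independent of the coins. Use them to drive a pair as in Step 2, with $x_0\in H'$ and $d_0\le\varepsilon$. With probability at least $1/4$, that pair satisfies $S$ and lies in different cells at most $R_0$ times. If the coins show heads at those times, it coincides with the true pair. Hence
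$$h(x,y)\ge2^{-R_0-2}\qquad\text{for }x\in H',\ \|x-y\|\le\varepsilon.\tag{10}$$

*Step 5: reaching the stable region.* Define an auxiliary pair chain. At distances above $\eta$ it uses a measurably chosen optimal coupling. Otherwise it uses a common label.

States at distance above $\eta$ lie in different cells, so the true chain produces each pair of successors with probability at least $\mu^2/2$. At smaller distances, heads gives a common label. The true pair kernel therefore dominates $\mu^2/2$ times the auxiliary kernel.

In the auxiliary chain, $x_t$ has kernel $P$. By (1) and (6), the conditional mean of $d_{t+1}$ is at most $\theta d_t+\psi(x_t)$. Thus $\mathbb Ed_m\le\Psi(x_0)$. Markov's inequality and (10) give, for all $x,y$,
$$h(x,y)\ge(\mu^2/2)^m\,2^{-R_0-2}\,\varphi(x),\qquad\varphi(x)=P^m(x,H')-\Psi(x)/\varepsilon .$$
Since $\pi(\varphi)\ge1/4$, the set $\{\varphi\ge1/8\}$ has positive $\pi$-measure.

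Now take $x_0\sim\pi$ and any fixed $y_0$. The chain $x_t$ visits that set infinitely often, so $\limsup_th(x_t,y_t)>0$ almost surely. The event $S$ is shift invariant, so Lévy's zero–one law gives $h(x_t,y_t)\to\mathbf 1_S$. Hence $S$ holds almost surely. For two fixed initial states, compare each trajectory with the stationary one and use the triangle inequality. ∎

**Proof of Corollary 3.2.** Take a two-sided stationary version of the process $(x_t,G_t)$. The distance from $G_{-1}\circ\cdots\circ G_{-t}(x)$ to $x_0$ has the law of $d_t$ for one stationary and one fixed initial state. By Step 5 it tends to zero in probability. So $x_0$ is the common limit, and it is almost surely a function of $(G_t)_{t<0}$. ∎

### A.2 Proof of the upper bound

We use random ball partitions, as in [1, 4].

**Lemma A.1 (A short list of partitions).** *Let $X\subset\mathbb R^N$ have $n\ge2$ points, and let $0<h\le R$. There are $K=\lceil8Ne^{Nh^2/(4R^2)}\log n\rceil$ partitions of $X$ into cells of diameter at most $2R$ such that any two points within distance $h$ share a cell in at least one partition.*

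*Proof.* Draw independent uniform centers in a ball containing the $R$-neighborhood of $X$. Assign each point to the first center within distance $R$. Two points share a cell with probability at least the volume of the intersection of their $R$-balls divided by the volume of the union.

Rescale to $R=1$, and let $u\le1$ be their distance. The intersection contains two cones with a common base of radius $\sqrt{1-u^2/4}$, each of height $1-u/2$. Let $V_N$ be the volume of the unit ball. Since $V_N\le2V_{N-1}$, the intersection has volume at least
$$V_{N-1}(1-u^2/4)^{N/2}/N\ \ge\ V_Ne^{-Nu^2/4}/(2N).$$
The probability of sharing a cell is thus at least $e^{-Nu^2/4}/(4N)$. With $K$ independent partitions, each pair fails with probability at most $n^{-2}$. A union bound finishes the proof. ∎

**Proof of Theorem 4.1.** Scale the smallest distance to $1$. To a partition we attach two realizations of $P$.

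The *gathering map* applies the exponential-clock coupling of [2, 16] to cells. Give each cell $E$ an independent standard exponential variable $Z_E$. State $x$ chooses the cell minimizing $Z_E/P(x,E)$, and then samples $P(x,\cdot\mid E)$. Write $\alpha_E=P(x,E)$ and $\beta_E=P(y,E)$. When both are positive, $x$ and $y$ both choose $E$ with probability
$$\Big(\sum_{E'}\max\{\alpha_{E'}/\alpha_E,\ \beta_{E'}/\beta_E\}\Big)^{-1}\ \ge\ \tfrac12\min\{\alpha_E,\beta_E\}.\tag{11}$$

The *star map* fixes a point $z$ in each cell and samples $G(z)\sim P(z,\cdot)$. For every other $x$ in that cell, it samples $G(x)$ conditionally on $G(z)$ from an optimal coupling. Two states in a cell of diameter at most $2R$ then have successors at mean distance at most $4\theta R$.

For each $r=\Delta\lambda^j$ with $0\le j<m$, apply Lemma A.1 with $h=2\theta r$ and $R=\lambda r/(8\theta)$. Here $h/R=16\theta^2/\lambda\le1$. The resulting $K$ is the same for all $j$, and
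$$K\le10N(\log n)\,e^{64\theta^4N/\lambda^2}.$$
Our realization chooses uniformly among the $2mK$ gathering and star maps.

Suppose $\|x-y\|\le r$. An optimal coupling puts the successors within distance $h$ with probability at least $1/2$. So one of the $K$ partitions at this scale has $\sum_E\min\{\alpha_E,\beta_E\}\ge1/(2K)$. By (11), its gathering map puts both successors in one cell with probability at least $1/(4K)$. Its star map then leaves mean distance at most $\lambda r/2$, hence distance at most $\lambda r$ with probability at least $1/2$.

These two maps are selected in order with probability $(2mK)^{-2}$. Two steps therefore reach distance at most $\lambda r$ with probability at least $(32m^2K^3)^{-1}$. Since $\Delta\lambda^m<1$, every pair merges within $2m$ steps with probability at least $(32m^2K^3)^{-m}$. Thus $\mathbb E\tau\le2m(32m^2K^3)^m$, which implies (4). ∎

### A.3 Proof of the lower bound

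Quotients of the cube by a code are known obstructions to embedding transport metrics [12], and hypercontractivity is known to obstruct consistent choices of representatives [13]. Here a realization can also steer two trajectories toward pairs on which its choices agree. We use a hashed seed to prevent this.

#### A.3.1 Tools

Let $V=\mathbb F_2^M$. For $v\in V$, let $|v|$ be the fraction of nonzero coordinates. For a coset $\sigma$ of a subspace, let $|\sigma|=\min_{v\in\sigma}|v|$.

**Lemma A.2 (Codes).** *There is $\gamma\in(0,1/10)$ such that, for infinitely many $M$, there are a subspace $\mathcal C\subset V$ and a random word $\zeta\in\mathcal C^\perp$ with at most $1/\gamma$ nonzero entries, satisfying:*

1. *$\#\mathcal C\ge2^{\gamma M}$, and every nonzero $v\in\mathcal C$ has $|v|\ge2\gamma$;*
2. *$\operatorname{rej}(v+\mathcal C):=\mathbb P(\langle\zeta,v\rangle=1)\ge\gamma|v+\mathcal C|$ for all $v$;*
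3. *a uniform $v\in V$ has $|v+\mathcal C|<3\gamma$ with probability at most $2^{1-\gamma M}$.*

*Proof.* Theorem 1.1 of [6] gives an infinite family of binary linear codes of constant rate and constant relative distance $\delta_0$. Each has a tester that reads a random set of boundedly many coordinates and accepts all codewords. It rejects any word with probability at least a constant times the word's relative distance to the code.

Let $\zeta$ be a uniform word of $\mathcal C^\perp$ supported on the queried set. It detects each rejected view with probability $1/2$. This gives (1) and (2) for small $\gamma$. The Singleton bound gives $\#\mathcal C\le2^{(1-\delta_0)M+1}$. So (3) holds once $H_2(3\gamma)+\gamma\le\delta_0$, where $H_2$ is the binary entropy. ∎

We also use three standard results.

- **Hypercontractivity** [18, Chapters 9–10]. Let $B,B'\subset V$ both have density $\beta$. Let $w$ be uniform, and let $e$ be independent of $w$ with i.i.d. Bernoulli($\epsilon$) coordinates, where $\epsilon\le1/2$. Then $\mathbb P(w\in B,\ w+e\in B')\le\beta^{1/(1-\epsilon)}$.
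- **Leftover hashing** [7, Lemmas 2.2 and 2.4]. Let $s$ be uniform on a finite set $\mathcal S$, and let $Z$ take at most $2^j$ values. Let $h:\mathcal S\to\{0,1\}^i$ be determined by a seed independent of $(s,Z)$. Suppose distinct points collide under $h$ with probability at most $2^{-i}$. Then, jointly with $Z$ and the seed, $h(s)$ is within $\frac12\sqrt{2^{i+j}/\#\mathcal S}$ in total variation of an independent uniform string.
- **Dimension reduction** [8]. Any $n$ points of a Hilbert space embed in dimension $O(\log n)$ with distortion at most $2$.

**Lemma A.3 (Samplers).** *For $\delta\in(0,1)$ there are linear maps $A_k:V\to V$, indexed by $k\in\mathbb F_2^{5M}$, with the following property. For each $v$ and uniform $k$, the law of $A_kv$ is within $2^{-M}$ in total variation of $\operatorname{Bernoulli}(\delta|v|)^{\otimes M}$.*

*Proof.* Choose all rows of all $A_k$ independently. Each row is zero with probability $1-\delta$, and otherwise a uniform coordinate vector. For fixed $v$, the $A_kv$ are $2^{5M}$ independent samples from the target law. Their empirical law has mean total variation error at most $\frac12\sqrt{2^M/2^{5M}}$. The sum of these means over $v$ is below $2^{-M}$, so some choice works. ∎

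#### A.3.2 The kernel and its curvature

Take $M$ and $\mathcal C$ from Lemma A.2, and set
$$\eta=\theta^2/4,\qquad a=\eta/2,\qquad b=\gamma\eta a,\qquad\delta=\gamma^2\eta^2/3 .$$
The dimension will be $N=C_1M$ for an absolute integer $C_1\ge3$, which defines $\mathcal N$. Then $\delta M$ is a constant multiple of $\theta^4N$, and the hypothesis of Theorem 4.2 lets us assume $\delta M\ge1$.

Let $\mathbb K$ be the field with $2^{13M}$ elements. Fix an $\mathbb F_2$-linear surjection $\operatorname{pr}:\mathbb K\to V\times\mathbb F_2^{5M}$. For $t\ne0$ and $s'$ uniform on $\mathbb K^*$,
$$\text{the law of }\operatorname{pr}(ts')\text{ is at most twice uniform, and }\ \mathbb P(\operatorname{pr}(ts')=0)\le2^{-6M}.\tag{12}$$

The states are triples $x=(s,\sigma,v)\in\mathbb K^*\times(V/\mathcal C)\times V$. A transition draws $s'$ uniformly from $\mathbb K^*$ and, independently, $v'$ uniformly from the coset $\sigma$. It then sets
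$$(u,k)=\operatorname{pr}(ss'),\qquad\sigma'=u+A_kv+\mathcal C.\tag{13}$$
After fixing coset representatives, this is a reservoir with equiprobable symbols in $\mathbb K^*\times\mathcal C$.

Define
$$Q(x,\tilde x)=\mathbf 1\{s\ne\tilde s\}+a\operatorname{rej}(\sigma-\tilde\sigma)+b\,|v-\tilde v|.$$
This is a nonnegative combination of squared differences of $\{0,1\}$-valued functions, so $\sqrt Q$ is a Hilbert metric. There are at most $2^{15M}$ states. By dimension reduction we place them in $\mathbb R^N$ with
$$\sqrt{Q(x,\tilde x)}\le\|x-\tilde x\|\le2\sqrt{Q(x,\tilde x)}.$$
For distinct states, $2\ge Q\ge b/M\ge M^{-2}$, because $b\ge\delta\ge1/M$. Hence $\Delta\le3M\le N$.

To verify (1), couple two transitions with the same $s'$, and with $v'-\tilde v'$ equal to a fixed lightest word of $\sigma-\tilde\sigma$. Let $Q'$ be the new value of $Q$. If $s\ne\tilde s$, then $Q'\le a+b\le\eta\le\eta Q$.

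If $s=\tilde s$, then $\sigma'-\tilde\sigma'=A_k(v-\tilde v)+\mathcal C$. For $v\ne\tilde v$, (12) and Lemmas A.2 and A.3 give
$$\mathbb E\operatorname{rej}(\sigma'-\tilde\sigma')\le2\big(\delta|v-\tilde v|/\gamma+2^{-M}\big)\le3\delta|v-\tilde v|/\gamma,$$
where we used $\delta|v-\tilde v|\ge M^{-2}$. For $v=\tilde v$ the left side is zero. Therefore
$$\mathbb EQ'\le\frac{3a\delta}{\gamma}|v-\tilde v|+\frac b\gamma\operatorname{rej}(\sigma-\tilde\sigma)=\eta Q.$$
In both cases Jensen's inequality gives $\mathbb E\|x'-\tilde x'\|\le2\sqrt{\eta Q}\le\theta\|x-\tilde x\|$.

#### A.3.3 A barrier for every realization

Call two states *close* if $s=\tilde s$, $|\sigma-\tilde\sigma|<\gamma$, and $|v-\tilde v|<\gamma$. Let $G_0,G_1,\dots$ be independent realizations, not necessarily identically distributed. Start two trajectories from independent stationary states. Then the seed $s_t$ is uniform at every time.

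**Lemma A.4.** *Let $E_t$ be the event that the pair is not close at time $t$, but is close at times $t+1$ and $t+2$. Then $\mathbb P(E_t)\le Ce^{-c\delta M}$.*

*Proof.* Unprimed variables refer to time $t$, and primed variables to time $t+1$. Given both states at time $t$, the pair $(s',v')$ is uniform on $\mathbb K^*\times\sigma$. Almost surely each $G_i$ sends every state to an allowed successor. On $E_t$ we have $\tilde s'=s'$. There are three cases.

*Case 1: $s\ne\tilde s$.* Put $(\tilde u,\tilde k)=\operatorname{pr}(\tilde ss')$. On $E_t$,
$$|u-\tilde u+A_kv-A_{\tilde k}\tilde v+\mathcal C|<\gamma.$$
So either $|u-\tilde u+\mathcal C|<3\gamma$, or one of $|A_kv|$ and $|A_{\tilde k}\tilde v|$ is at least $\gamma$. The word $u-\tilde u$ is the first component of $\operatorname{pr}((s-\tilde s)s')$. By (12), Lemmas A.2 and A.3, and Hoeffding's inequality with $\delta\le\gamma/2$, this case has probability at most
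$$4\cdot2^{-\gamma M}+4\big(e^{-\gamma^2M/2}+2^{-M}\big).$$

*Case 2: $s=\tilde s$ and $|\sigma-\tilde\sigma|\ge\gamma$.* Since $v'-\tilde v'\in\sigma-\tilde\sigma$, the pair is not close at time $t+1$. So $E_t$ cannot occur.

*Case 3: $s=\tilde s$ and $|\sigma-\tilde\sigma|<\gamma\le|v-\tilde v|$.* By Lemma A.2(1), a coset contains at most one word of weight below $\gamma$. Let $z$ be that word in $\sigma-\tilde\sigma$. Put $w=u+A_kv$ and $e=A_k(v-\tilde v)$. On $E_t$, the next two states are
$$(s',\,w+\mathcal C,\,v')\qquad\text{and}\qquad(s',\,w+e+\mathcal C,\,v'+z).$$
For a coset $\omega$, let $f(\omega)$ and $\tilde f(\omega)$ be the third components of $G_{t+1}(s',\omega,v')$ and $G_{t+1}(s',\omega,v'+z)$. Both functions choose a representative of every coset. Closeness at time $t+2$ requires
$$|f(w+\mathcal C)-\tilde f(w+e+\mathcal C)|<\gamma.\tag{14}$$

Let $Z=(\sigma,v,\tilde\sigma,\tilde v)$. We now drop the condition $s=\tilde s$ and bound the probability that $|\sigma-\tilde\sigma|<\gamma\le|v-\tilde v|$ and (14) both hold. This event depends only on $(Z,s',v',u,k,G_{t+1})$.

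The variable $Z$ takes at most $2^{4M}$ values, and $s$ is uniform on at least $2^{12M}$ values. By (12) and leftover hashing with seed $s'$, we may replace $(u,k)$ by a uniform pair independent of $(Z,s')$, at a cost of $2^{-M}$ in total variation. Adjoining $v'$ and $G_{t+1}$ costs nothing further, because their conditional law given $(s,Z,s')$ depends only on $Z$.

After this replacement, condition on $(Z,s',v',G_{t+1})$. This fixes $f$ and $\tilde f$, and $w$ is uniform and independent of $e$. At a further cost of $2^{-M}$, Lemma A.3 lets us take the coordinates of $e$ to be i.i.d. Bernoulli($\epsilon$), where $\epsilon=\delta|v-\tilde v|\in[\gamma\delta,\delta]$.

We have $|e|<\gamma$ except with probability at most $e^{-\gamma^2M/2}$. When $|e|<\gamma$, the difference in (14) must equal $e$, since both words have weight below $\gamma$ and lie in the same coset.

Let $B$ and $\tilde B$ be the ranges of $f$ and $\tilde f$. Each has density $1/\#\mathcal C$. The word $f(w+\mathcal C)$ is uniform on $B$ and independent of $e$. Hypercontractivity gives
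$$\mathbb P\big(f(w+\mathcal C)+e\in\tilde B\big)\le(\#\mathcal C)^{1-1/(1-\epsilon)}\le(\#\mathcal C)^{-\epsilon}\le2^{-\gamma^2\delta M}.$$
Adding the error terms proves the lemma. ∎

**Proof of Theorem 4.2.** The initial pair is close with probability at most $1/\#\mathbb K^*$. Suppose it is not close and $\tau\le T$. A merged pair stays close, so $E_t$ occurs at the last time $t<T$ at which the pair is not close. A union bound and Lemma A.4 give (5). ∎

**Proof of Corollary 4.3.** Bound (5) implies $\operatorname{Wash}(P)\ge c\,e^{c\theta^4N}$. For bounded $\theta^4N$, the lower bound follows from $\mathcal W\ge1$.

Volume comparison gives $\log n\le N\log(3\Delta)$. Taking $\lambda=1/2$ in (4) proves the upper bound, and item 1 follows. For item 2, take $\lambda=\theta^2\sqrt N$, which is admissible for large $N$. Then $m\le1+2/(4\alpha-1)$, and the exponential factor in (4) is $e^{192m}$. ∎

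### A.4 Proof for Section 5

The neuron stores a relabeling of future inputs, masked by a uniform group element. The masking is in the spirit of Kilian's randomization of group products [22].

**Proof of Theorem 5.1.** Let $\mathcal A$ be the group of bijections $g$ of $\Sigma^\ell$ such that, for each $j$, the first $j$ letters of $g(w)$ depend only on the first $j$ letters of $w$. Such a map also permutes the prefixes of each length.

For $u\in\Sigma$, define $g|_u$ on $\Sigma^{\ell-1}$ by $g(uw)=g(u)\,g|_u(w)$. Regard $g|_u$ as an element of $\mathcal A$ that leaves the last letter unchanged. Then
$$(g\circ h)|_u=g|_{h(u)}\circ h|_u.\tag{15}$$

Write $F_w$ for the composition of updates along a word $w$, and fix $x_*\in X$. By the Birkhoff–von Neumann theorem, an optimal coupling of any two rows of $P$ is given by a permutation of $\Sigma$. Choosing these permutations successively along each prefix defines $\phi_x\in\mathcal A$ such that, for uniform $w\in\Sigma^\ell$,
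$$\mathbb E\|F_{\phi_x(w)}(x)-F_w(x_*)\|\le\theta^\ell D_X.$$
By (2), these two states differ with probability at most $1/4$.

An input consists of three independent parts: a reset bit of mean $1/\ell$, a uniform $u\in\Sigma$, and a uniform $h\in\mathcal A$. At state $(x,g)$, let $\hat g=\phi_x$ on a reset and $\hat g=g$ otherwise. Set
$$x'=F_{\hat g(u)}(x),\qquad g'=\hat g|_u\circ h.$$
The symbol $\hat g(u)$ is uniform, and $g'$ is uniform given $u$ and the reset bit. So this reservoir realizes $P^+$.

Consider a reset at state $x$ followed by $\ell-1$ steps without a reset. Let $(u_j,h_j)$, for $1\le j\le\ell$, be the inputs during these steps. Define $H_0=\mathrm{id}$ and
$$w_j=H_{j-1}(u_j),\qquad H_j=H_{j-1}|_{u_j}\circ h_j.$$
The word $w$ is uniform and depends only on these inputs. By (15) and induction, after $j$ steps the reservoir has used the symbols $\phi_x(w_1\cdots w_j)$, and the neuron holds $(\phi_x|_{w_1}\cdots|_{w_j})\circ H_j$. At $j=\ell$ the first factor is the identity. The final state is therefore
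$$\big(F_{\phi_x(w)}(x),\ H_\ell\big).$$
With probability at least $1/2$, two trajectories both end at $(F_w(x_*),H_\ell)$.

For $i=1,\dots,\ell$, the events "reset at step $i$ and no reset in the next $\ell-1$ steps" are disjoint. Their total probability is $(1-1/\ell)^{\ell-1}\ge1/e$, with the value $1$ when $\ell=1$. Thus every pair merges within $2\ell$ steps with probability at least $1/(2e)$. It follows that $\mathbb E\tau\le4e\ell\le11\ell$. ∎
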